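# Convex Optimization in a Hidden Subspace Has a Cube-Root Memory-Query Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many first-order queries an $M$-bit algorithm needs to minimize a Lipschitz convex function over the unit ball of $\mathbb R^d$ to high accuracy, when the function varies only along an unknown $n$-dimensional subspace. For $d+n^2\lesssim M\le nd$ the answer is $\tilde\Theta(n(nd/M)^{1/3})$. In particular, if $d\ge n^2$, then minimizing a maximum of $n$ affine functions with $\tilde O(d)$ bits takes $\tilde\Theta(n^{4/3})$ queries. For this class, the exponent $4/3$ from the lower bound of Marsden, Sharan, Sidford and Valiant is thus attained by an algorithm. With a separation oracle the answer is instead $\tilde\Theta(n\cdot nd/M)$.

## 1 Introduction

The standard methods for minimizing a $1$-Lipschitz convex function over the unit ball of $\mathbb R^d$ economize either on memory or on queries. Subgradient descent keeps $\tilde O(d)$ bits and reaches accuracy $\epsilon$ in $O(\epsilon^{-2})$ queries. Cutting plane methods make $\tilde O(d)$ queries and keep $\tilde O(d^2)$ bits. Woodworth and Srebro [WS19] asked what lies in between. Marsden, Sharan, Sidford and Valiant [MSSV22] proved that a tradeoff is unavoidable: with $\tilde O(d)$ bits, a certain maximum of $O(d)$ affine functions takes $\tilde\Omega(d^{4/3})$ queries to minimize. Stronger lower bounds have followed, but they remain far from the published algorithms.

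The memory of a cutting plane method is a product of two quantities: the number of subgradients worth remembering, and the length of each. In the function of [MSSV22] both are of order $d$. We ask what happens when they are separated.

Say that $F$ has *intrinsic dimension* $n$ if it depends only on the projection of its argument onto an unknown subspace $V$ of dimension at most $n$. Examples include any maximum of $n$ affine functions and any convex training loss of a linear model on $n$ data points. With unlimited memory, such functions can be minimized in $\tilde O(n)$ queries. If $V$ were known, $\tilde O(n^2)$ bits would suffice for this, whereas writing $V$ down takes about $nd$ bits. Must an efficient algorithm pay for $V$, and what does it lose if it cannot?

We answer both questions with matching bounds. Throughout, $L=\log(d/\epsilon)$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$.

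**Theorem 1.** *There is a constant $C$ such that the following holds whenever $n\ge C$, $\epsilon\le n^{-2}$ and $C(d+n^2)L^4\le M\le nd$. On instances of intrinsic dimension $n$, the optimal query complexity of randomized $M$-bit algorithms is*
$$\tilde\Theta\Big(n\big(nd/M\big)^{1/3}\Big)\ \text{ for convex optimization},\qquad \tilde\Theta\big(n\cdot nd/M\big)\ \text{ for convex feasibility}.$$
*The lower bounds hold already for maxima of $n$ affine functions and for systems of $n$ linear inequalities.*

So the optimal query complexity requires about as much memory as a basis of $V$. On the other hand, when $d\ge n^2$, an algorithm with room for only polylogarithmically many vectors loses just a factor $\tilde\Theta(n^{1/3})$, and its dependence on $1/\epsilon$ stays polylogarithmic. To our knowledge, this is the first memory-query tradeoff for nonsmooth convex optimization that is tight across a polynomial range of memory sizes. It also gives a polynomial separation between optimization and feasibility.

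As in [MSSV22], queries in Theorem 1 lie in the unit ball. We also determine the effect of relaxing this: a larger query radius substitutes for memory.

**Theorem 2.** *In the setting of Theorem 1, suppose queries may have norm up to $R\ge1$, while the output must still lie in the unit ball. Then the optimal query complexity of convex optimization is $\tilde\Theta\big(n(1+nd/(R^2M))^{1/3}\big)$.*

### 1.1 Technical Overview and Contributions

Both bounds are governed by the length $r\approx\sqrt{M/(nd)}$. Informally, $M$ bits let an algorithm move accurately for a distance $r$ inside $V$. To go further, it must look at about $n$ subgradients again.

**The algorithm.** Take a random subspace of dimension $s\approx M/n$. Its unit ball projects onto a nearly round ball of radius $\sqrt{s/d}\approx r$ in $V$, and $F$ sees only this projection. A cutting plane method confined to a translate of this subspace makes $\tilde O(n)$ queries and stores $s$ numbers per query. At the end it knows which combination of subgradients certifies its answer. It repeats its queries to assemble that one combination at full length.

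This simulates an oracle for minimizing over balls of radius $r$. With acceleration, $\tilde O(r^{-2/3})$ calls to such an oracle suffice. Two difficulties remain. First, the points we find have large components orthogonal to $V$, which momentum would accumulate. We replace each one by a point built from the certificate, and show that the error is absorbed by the progress of the next step. Second, near the unit sphere there is little room for these components. We handle this with a short sequence of rescalings.

**The lower bound.** We keep the shape of the function in [MSSV22],
$$F(x)=\max\Big\{\eta\|Ax\|_\infty-1,\ \max_{i\le N}\big(\langle v_i,x\rangle-i\gamma\big)\Big\},$$
but $A$ now has only about $n/3$ rows. Their Orthogonal Vector Game is then easy: storing $O(n)$ columns of $A$ yields $n$ independent null vectors. To restore hardness we take $v_i=u_i+A^\top c_i$ with random $u_i$ and $c_i$. Progress then requires separating the two summands.

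**Definition 3** (Informal version of the Unmixing Game). A player stores $M$ bits about a Gaussian matrix $A$. She then receives $v=u+A^\top c$, and a helper shows her a small constant fraction of the rows of $A$. She must output a point of the unit ball that is nearly orthogonal to all the rows and has inner product at least $\theta$ with $u$.

We show that she loses once $\theta$ is a large multiple of $r$. If she could win, one set of rows would serve for $\Omega(n)$ robustly independent challenges $c$. Each challenge forces her output to correlate with a fresh Gaussian vector that she has not seen. Together these correlations need $\Omega(n\theta^2d)$ bits.

### 1.2 Related Work

**Memory-query tradeoffs.** The bound of [MSSV22] was improved in [BZJ23a, CP23, MNS26]. The strongest randomized bound among these is $\tilde\Omega(d^2/\sqrt M)$, due to Menart, Nikolov and Shamir [MNS26]. For feasibility, much larger lower bounds hold with subquadratic memory [Bla24, YB26]. Applied inside a known $n$-dimensional subspace, these results give nothing once $M$ exceeds $\tilde O(n^2)$, which is where our range begins.

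The closest antecedent of our game is the correlated orthogonal vector game of Chen and Peng [CP23], and our division of a run into phases follows theirs. The sharp correlation threshold for that game is found in [MNS26]. There it is observed that the threshold gives a chain of length about $(d^2/M)^{1/3}$ for the function of [MSSV22], which agrees with our formula at $n=d$. That game uses at least $d/2$ rows and a challenge independent of $A$. Our selection of one popular set of rows is in the spirit of cell sampling [PTW10]. The chain of vectors $v_i$ is due to Nemirovski [Nem94].

**Algorithms for low-dimensional structure.** Random subspaces have been used for functions of low intrinsic dimension in [WHZ+16, CMO23]. Recovering a full-length solution from the dual of a sketched problem appears in [ZMJ+13, LP20]. Accuracy certificates for cutting plane methods come from [NOR10]. Gladin [Gla26] gives a cutting plane method with certificates that discovers directions as needed, and the first half of Lemma 11 is a finite-precision routine of the same kind. Zhang and Sra [ZS25] prove linear convergence for piecewise smooth functions with quadratic growth, retaining as many cuts as there are pieces. The low-memory methods of [BZJ23b] improve on subgradient descent at exponentially small $\epsilon$.

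**Ball oracles.** The rate $r^{-2/3}$ is due to Carmon et al. [CJJ+20], with a nonsmooth version in [CJJS21]. Our oracle returns points far outside the ball of radius $r$, so we give a direct analysis. It combines the classical segment-search form of acceleration with dual averaging [Nes09]. Our outer loop combines Haugazeau's least-norm outer approximation with Dikin ellipsoids.

### 1.3 Future Work

We do not determine the tradeoff for $M\ll n^2$, a range which contains the original problem $n=d$ of [WS19]. The dependence on $\epsilon$ at moderate accuracy and the complexity of deterministic algorithms are also left open. Our algorithm uses the unrestricted computation between queries that the model allows, and we have not optimized its logarithmic factors.

## 2 Setup and Overview of Results

We write $\|\cdot\|$ for the Euclidean and operator norms, $B_k$ for the unit ball of $\mathbb R^k$, and $B=B_d$. The subspace $V$ has dimension at most $n$, and $P$ is the orthogonal projection onto it.

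**Definition 4** (Problems of intrinsic dimension $n$).

- In *optimization*, $F:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz, with $F=F\circ P$ and $|F(0)|\le1$. At a query $x\in RB$ the oracle returns $F(x)$ and a subgradient $g(x)$, which necessarily lies in $V$. The output must be a point of $B$ with value at most $\min_BF+\epsilon$.
- In *feasibility*, a closed convex set $\mathcal K\subseteq B$ contains a ball of radius $\epsilon$. At a query $x\in B$ the oracle either reports $x\in\mathcal K$, or returns a unit vector $g(x)\in V$ with $\langle g(x),u-x\rangle\le0$ for all $u\in\mathcal K$. The output must lie in $\mathcal K$.

In both cases the oracle is a fixed function of the query.

We use the memory model of [WS19, MSSV22]. A deterministic $M$-bit algorithm has a state in $\{0,1\}^M$. Each query, and the final output, is an arbitrary measurable function of the time and the state. Each new state is such a function of the time, the old state and the oracle's answer. A randomized algorithm is a distribution over deterministic ones, so its random seed is free. It must succeed with probability at least $2/3$ on every instance.

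### 2.1 Main Results

Below, $c$ and $C$ are sufficiently small and sufficiently large absolute constants.

**Theorem 5** (Lower bound). *Let $n\ge C$, $M\ge d$, $R\ge1$ and $\epsilon\le n^{-2}$. Suppose*
$$\kappa:=\frac{nd}{R^2(M+n^2\log n)}\ge C.$$
*Then every $M$-bit algorithm for optimization makes at least $cn\kappa^{1/3}$ queries on some maximum of $n$ affine functions. For $R=1$, every $M$-bit algorithm for feasibility makes at least $cn\kappa$ queries on some system of $n$ linear inequalities.*

**Theorem 6** (Upper bound). *Let $\epsilon\le1/2$ and $C(n+L)\le s\le d$. With $O(nsL^2+dL^4)$ bits, optimization can be solved in $O\big(n(1+d/(sR^2))^{1/3}L^5\big)$ queries, and feasibility in $O\big(n(d/s)L^4\big)$ queries.*

*Proof of Theorems 1 and 2.* For the upper bounds, apply Theorem 6 with $s=\lfloor cM/(nL^2)\rfloor$. For the lower bounds, note that $\kappa\ge nd/(2R^2M)$, so Theorem 5 suffices when $\kappa\ge C$.

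Otherwise we only need the bound $\Omega(n/\log n)$. For uniform $\sigma\in\{\pm1\}^n$, take $F(x)=\max_{j\le n}(-\sigma_jx_j)$, or the constraints $\sigma_jx_j\ge1/(4\sqrt n)$. Let the oracle return one active piece or violated constraint. Each query has at most $2n+1$ possible answers, and a correct output determines $\sigma$. Hence $T$ queries suffice only if $(2n+1)^T\ge\frac23 2^n$. ∎

**Remark** (Where the exponents come from). Both bounds equal $n$ times a number of passes over the subgradients. A Nemirovski chain with $N$ links and gap $r$ forces displacements $r,2r,\dots,Nr$, so it fits in the unit ball when $N^{3/2}r\lesssim1$. A chain of constraints forces displacement $r$ in each direction, so it fits when $N^{1/2}r\lesssim1$. Theorem 6 shows that no other construction forces substantially more passes.

## 3 From Optimization to the Unmixing Game

### 3.1 The Unmixing Game

The game has parameters $h,d,M,\theta,R$, and we put $m=\lfloor h/200\rfloor$. The player fixes in advance:

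- a subspace $U\subseteq\mathbb R^h$ of dimension at most $h/8$;
- a set of at most $(4h)^m$ *transcripts*;
- for each transcript $\sigma$, a set $J(\sigma)\subseteq[h]$ of size at most $m$.

We write $P_U$ for the orthogonal projection onto $U$. Play has three parts.

1. *Store a message.* A matrix $A\in\mathbb R^{h\times d}$ is drawn with independent $\mathcal N(0,1/d)$ entries. The player keeps an $M$-bit message $\mu(A)$.
2. *Receive a challenge.* A uniform unit vector $c\in\mathbb R^h$ and a vector $u\sim\mathcal N(0,I_d/d)$ are drawn independently. The player sees $v=u+A^\top c$ and $P_UA$.
3. *Answer with help.* A helper who sees everything chooses a transcript $\sigma$. The player sees $\sigma$ and the rows of $A$ indexed by $J(\sigma)$, and outputs $x\in RB$.

The player wins if $|\langle u,x\rangle|\ge\theta$ and $\|Ax\|\le\theta/4$. We prove the following in Section 4.

**Theorem 7.** *There is a constant $C_1$ such that if $h\ge C_1$ and $\theta^2d\ge C_1R^2(M/h+h\log h)$, then the player wins with probability at most $2e^{-h/50}$.*

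### 3.2 The Hard Instances

Assume the hypotheses of Theorem 5. Fix a large constant $C_0$, chosen after $C_1$ and before $C$, and set
$$h=\lfloor n/3\rfloor,\qquad \theta=\sqrt{C_0/\kappa},\qquad \xi=\frac{\theta}{4\sqrt h}.$$
Then $R\sqrt{C_0/n}\le\theta\le1/24$ and $d\ge16n$. Let $N=\lfloor(24\theta)^{-2/3}\rfloor$ for optimization and $N=\lfloor(12\theta)^{-2}\rfloor$ for feasibility. In both cases $1\le N\le h/8$.

Draw $A$ and independent pairs $(c_i,u_i)_{i\le N}$ as in the game, and put $v_i=u_i+A^\top c_i$. For optimization, define
$$F_i(x)=\frac{\xi}{6R}\max\Big\{\frac{4R}{\xi}\|Ax\|_\infty-1,\ \max_{l\le i}\big(\langle v_l,x\rangle-3\theta l\big)\Big\}.$$
The oracle $\mathcal O_i$ returns the value of $F_i$ and the gradient of its first maximizing piece, in a fixed order. The instance is $F_N$, with oracle $\mathcal O=\mathcal O_N$.

For feasibility, the instance is
$$\mathcal K=\{x\in B:\ \|Ax\|_\infty\le\xi,\ \langle v_l,x\rangle\le-2\theta\text{ for all }l\le N\}.$$
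Its oracle $\mathcal O$ returns the unit normal of the first violated constraint, checking the rows of $A$ and then $v_1,v_2,\dots$. The truncated oracle $\mathcal O_i$ checks only as far as $v_i$, and returns $v_i/\|v_i\|$ if it finds no violation.

Each instance has $2h+N\le n$ pieces or constraints. Say that $x$ *hits* $i$ if $\|Ax\|_\infty\le\xi$ and $|\langle u_i,x\rangle|\ge\theta$. Let $\mathcal G$ be the event that the matrix formed by the rows of $A$ and $u_1,\dots,u_N$ has all its singular values in $[1/2,3/2]$. By Fact 13, $\Pr[\mathcal G]\ge1-2e^{-d/32}$.

**Lemma 8.** *On $\mathcal G$, both instances satisfy Definition 4. Moreover:*

*(a) if a query $x$ hits no index $l\ge i$, then $\mathcal O_i(x)=\mathcal O(x)$;*

*(b) every correct output hits $N$.*

*Proof.* On $\mathcal G$ the rows of $A$ have norm at most $3/2$ and $\|v_i\|\le3$, so $F_N$ is $1$-Lipschitz. Also, for each $t>0$ there is a point $x^{(t)}$ with
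$$Ax^{(t)}=0,\qquad \langle v_i,x^{(t)}\rangle=-t\ \text{ for all } i,\qquad \|x^{(t)}\|\le2t\sqrt N.$$
In the feasibility instance $\|x^{(3\theta)}\|\le1/2$. The ball of radius $\xi/2\ge n^{-2}$ around this point lies in $\mathcal K$.

If $\|Ax\|_\infty\le\xi$, then $\|Ax\|\le\theta/4$. If in addition $x$ does not hit $l$, then
$$|\langle v_l,x\rangle|<5\theta/4.\tag{1}$$

For (a), suppose first that $\|Ax\|_\infty>\xi$. Then both oracles answer with the same signed row. For optimization this holds because $4R-1\ge3R\ge\langle v_l,x\rangle$. Otherwise (1) holds for all $l\ge i$. Then piece $i$ strictly exceeds all later pieces, and constraint $i$ is violated. So the later vectors do not affect the answer.

For (b), the feasibility case follows from (1). For optimization, drop the factor $\xi/(6R)$. A point that does not hit $N$ has value at least $-6\theta N\ge-1/(4\sqrt N)$. The point $x^{(t)}$ with $t=1/(2\sqrt N)$ lies in $B$ and has value at most $-1/(2\sqrt N)$. Restoring the factor and using $N\le n^{1/3}$, the gap is at least
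$$\frac{\theta}{96R\sqrt{hN}}\ge\frac{n^{-7/6}}{96}>n^{-2}.\qquad∎$$

### 3.3 Putting things together: Proof of Theorem 5

Fix a deterministic $M$-bit algorithm, and count its output as a final query. Suppose it makes $T\le Nm$ queries in total. We show that it succeeds on the random instance with probability $o(1)$ as $n\to\infty$. Conditioning on $\mathcal G$ and averaging over the seed then proves the theorem.

Consider the following *staged run*. Put $\tau_0=1$, and let $\tau_i$ be the first time $t>\tau_{i-1}$ at which the query $x_t$ hits $i$, or $\infty$ if there is none. Queries with $\tau_{i-1}\le t<\tau_i$ are answered by $\mathcal O_i$. The run stops at time $\min\{T,\tau_N\}$.

*No index is hit early.* Let $\iota(t)$ be the index of the oracle that answered query $t-1$, with $\iota(1)=0$. The event $\iota(t)=i$, and the value of $x_t$ on this event, are determined by $A$ and the first $i$ pairs. So for $l>i$, the conditional probability that $x_t$ hits $l$ is at most $2e^{-\theta^2d/(2R^2)}\le2e^{-n}$. Except with probability $2TNe^{-n}$, no $x_t$ hits an index above $\iota(t)$. In that case every query answered by $\mathcal O_i$ hits no index $l\ge i$.

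*No phase is short.* We claim that for each $i$,
$$\Pr[\tau_i\le T\text{ and }\tau_i-\tau_{i-1}\le m]\le2e^{-h/50}.\tag{2}$$
Condition on the first $i-1$ pairs. Play the game with challenge $(c_i,u_i)$ and $U=\operatorname{span}(c_1,\dots,c_{i-1})$. The message consists of $\tau_{i-1}$ and the state that generates query $x_{\tau_{i-1}}$, and is arbitrary if $\tau_{i-1}>T$. It is a function of $A$ and has $M+O(\log n)$ bits.

The transcript names the piece or constraint returned at each of the times $\tau_{i-1},\dots,\tau_i-1$, padded with blanks to length $m$. There are at most $(n+1)^m\le(4h)^m$ transcripts, and $J(\sigma)$ is the set of rows named in $\sigma$.

The player knows $v_i$, and she can compute $v_1,\dots,v_{i-1}$ from $P_UA$. So she can reconstruct every answer in the phase, including function values. She replays the algorithm and outputs $x_{\tau_i}$, which wins on the event in (2). Since $\theta^2d=C_0R^2(M/n+n\log n)$, Theorem 7 applies and gives (2).

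Thus with probability $1-o(1)$, the event $\mathcal G$ holds, no index is hit early, and no phase is short. Then $\tau_N>T$, and no query hits $N$. By Lemma 8(a) the staged run is the true run. By Lemma 8(b) its output is incorrect. ∎

## 4 Memory Lower Bounds for the Unmixing Game

We now prove Theorem 7. Write $x(\mu,\sigma,A,v)$ for the player's output on an arbitrary message $\mu$ and transcript $\sigma$. For fixed $\mu,\sigma,v$, it depends on $A$ only through $P_UA$ and the rows in $J(\sigma)$. Call $A$ *easy* if, conditional on $A$, the player wins with probability at least $e^{-h/50}$. It suffices to show that $\Pr[A\text{ is easy}]\le e^{-h}$.

Let $q=\lfloor h/4\rfloor$. Draw $q$ independent challenges $(c_i,u_i)$ for the same matrix, and put $v_i=u_i+A^\top c_i$. For a set $J\subseteq[h]$ of size $m$, let $\mathbb R^J$ be the corresponding coordinate subspace, and define
$$W_i=U+\mathbb R^J+\operatorname{span}(c_1,\dots,c_{i-1}),\qquad \beta_i=\operatorname{dist}(c_i,W_i).$$
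Each $W_i$ has dimension at most $h/2$. Let $\mathcal E(\mu,J)$ be the event that, for every $i\le q$:

- $\beta_i\ge1/2$, and
- for some $\sigma_i$ with $J(\sigma_i)\subseteq J$, the point $x(\mu,\sigma_i,A,v_i)$ wins challenge $i$.

We bound the probability of these events in two ways.

**Lemma 9.** $\sum_{\mu,J}\Pr[\mathcal E(\mu,J)]\ge e^{-hq}\Pr[A\text{ is easy}]$.

*Proof.* Fix an easy $A$ and let $\mu=\mu(A)$. We have $\binom hm\le(200e)^{h/200}\le e^{0.032h}$. So for some $J$, a random challenge can be won using only rows in $J$ with probability at least $e^{-0.052h}$.

Given the earlier challenges, $\beta_i<1/2$ has probability at most $e^{-h/14}$, by Lemma 15. Hence challenge $i$ meets both requirements with conditional probability at least $e^{-0.052h}-e^{-h/14}\ge e^{-h}$. Multiply over $i$ and integrate over $A$. ∎

**Lemma 10.** *For every fixed $\mu$ and $J$,* $\ \Pr[\mathcal E(\mu,J)]\le\big(2(4h)^me^{-\theta^2d/(64R^2)}\big)^q$.

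*Proof.* Fix $\sigma_1,\dots,\sigma_q$ with $J(\sigma_i)\subseteq J$. Condition on $c_1,\dots,c_q$, and assume that all $\beta_i\ge1/2$. Here $\mu$ is a fixed string and we do not condition on $\mu(A)=\mu$. So $A$ and the $u_i$ remain independent Gaussians.

Let $e_i=(c_i-P_{W_i}c_i)/\beta_i$ and $y_i=A^\top e_i$. Let $\mathcal F_i$ be the $\sigma$-field generated by $P_{W_i}A$ and $u_1,\dots,u_{i-1}$. Given $\mathcal F_i$, the vectors $u_i$ and $y_i$ are independent $\mathcal N(0,I/d)$ vectors. Moreover
$$v_i=(u_i+\beta_iy_i)+A^\top P_{W_i}c_i,$$
and the last term is $\mathcal F_i$-measurable. Therefore $x_i:=x(\mu,\sigma_i,A,v_i)$ is determined by $\mathcal F_i$ and $u_i+\beta_iy_i$.

The Gaussian vector $z_i=\beta_iu_i-y_i$ is uncorrelated with $u_i+\beta_iy_i$. It is therefore independent of $(\mathcal F_i,x_i)$, and its covariance is at most $2I/d$. It follows that
$$\Pr\big[\,|\langle z_i,x_i\rangle|\ge\theta/4\ \big|\ \mathcal F_i\big]\le2e^{-\theta^2d/(64R^2)}.\tag{3}$$
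The event in (3) is $\mathcal F_{i+1}$-measurable. It occurs whenever $x_i$ wins, since then
$$|\langle z_i,x_i\rangle|\ge\beta_i|\langle u_i,x_i\rangle|-|\langle e_i,Ax_i\rangle|\ge\theta/2-\theta/4.$$
Multiply the bounds (3), and take a union bound over the at most $(4h)^{mq}$ choices of transcripts. ∎

Combining the two lemmas gives
$$\Pr[A\text{ is easy}]\le2^{M+h}\Big(2e^h(4h)^me^{-\theta^2d/(64R^2)}\Big)^q.$$
Since $q\ge h/5$, this is at most $e^{-h}$ when $C_1$ is large. This proves Theorem 7. ∎

## 5 Sketched Subgradients Achieve the Tradeoff

This section proves Theorem 6, treating both problems together. A *cut oracle* returns at $x$ an affine function
$$\ell_x(u)=\phi(x)+\langle g(x),u-x\rangle,\qquad g(x)\in V,\quad \|g(x)\|\le1,\quad |\phi(x)|\le2+\|x\|.$$
It is *convex* if $\phi$ is convex and every $\ell_x\le\phi$. For optimization we take $\phi=F$. For feasibility we take $\phi=0$. If a query lands in $\mathcal K$, the algorithm freezes the state that generated it and outputs that point.

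An *aggregate* is a convex combination of cuts at queried points. We write $\phi_{\rm best}$ for the least value of $\phi$ at a query made so far. Set
$$E=\lceil\log_2(32/\epsilon)\rceil,\qquad D=14E+14,\qquad \Lambda=8Dd/\epsilon,\qquad \delta=(\epsilon/d)^{C_2},$$
where $C_2$ is a large absolute constant.

Call $Q\in\mathbb R^{d\times s}$ a *sketch of radius $r$* if
$$\|PQQ^\top P-r^2P\|\le r^2/10\qquad\text{and}\qquad\|Q\|\le3r\sqrt{d/s}.$$
This implies
$$0.94\,r\|g\|\le\|Q^\top g\|\le1.05\,r\|g\|\ \text{ for } g\in V,\qquad \|PQ\|\le1.05\,r.\tag{4}$$
Let $G$ be a standard Gaussian $d\times s$ matrix with $s\ge2500n$. Apply Fact 13 with $t=\sqrt s/50$, both to $G$ and to its restriction to $V$. With probability at least $1-4e^{-s/5000}$, the matrix $rG/\sqrt s$ is then a sketch of radius $r$ for every $r>0$. Such matrices are part of the random seed and occupy no memory.

### 5.1 Solving a Slice

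**Lemma 11.** *Let $Q$ be a sketch of radius $r\le1$, let $a,b\in DB$ be determined by the state, and let $W=[a,b]+QB_s$. Using $O(nL)$ queries $x_i\in W$ and $O(nsL^2+dL)$ bits, one can determine convex weights $\lambda_i$ with the following properties. Write*
$$\ell^\circ=\sum_i\lambda_i\ell_{x_i},\qquad g^\circ=\nabla\ell^\circ,\qquad \bar\phi=\sum_i\lambda_i\phi(x_i),\qquad y=\sum_i\lambda_ix_i.$$

*(i) We have $\ell^\circ\ge\bar\phi-\delta$ on $W$.*

*(ii) The procedure stores an affine function $\ell$, with $O(L)$-bit coefficients on a fixed grid, such that $\ell^\circ-\delta\le\ell\le\ell^\circ$ on $\Lambda B$. Its gradient $g$ satisfies $\|g-g^\circ\|\le\delta$.*

*(iii) If the oracle is convex and $r\|g\|\ge10^4\delta$, the procedure also stores a point $a'$ with $\|P(a'-y)\|\le r/4$ and $\|a'\|\le\max\{\|a\|,\|b\|\}+2r$.*

*Proof.* Parametrize $W$ as $a+\tau(b-a)+Qz$, with $(\tau,z)\in Z=[0,1]\times B_s$. Put $\nu=\delta/10$ and $\omega=\nu^2/(5n)$. After query $x_i$, with parameters $(\tau_i,z_i)$, we record only a number $\alpha_i$ and a vector $\zeta_i\in\mathbb R^s$. They approximate $\langle g(x_i),b-a\rangle$ and $Q^\top g(x_i)$ to within $\omega$. Thus $|\alpha_i|\le2D+1$ and $\|\zeta_i\|\le2$, and a record takes $O(sL)$ bits.

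*Choosing queries.* The records determine an orthonormal list $e_1,\dots,e_k\in\mathbb R^s$, initially empty. They also determine a convex body, initially $Z'=[0,1]\times B_{2n}$. At step $i$, let $(\tau_i,w^i)$ be the centroid of the body, and query with $z_i=\sum_{j\le k}w^i_je_j$.

If $\zeta_i$ is at distance more than $\nu$ from the span of the list, extend the list by Gram–Schmidt. Otherwise intersect the body with $\{m_i\le0\}$, where
$$m_i(\tau,w)=\alpha_i(\tau-\tau_i)+\sum_{j\le k}\langle\zeta_i,e_j\rangle(w_j-w^i_j).$$

The list never reaches length $2n$. If it did, the matrix of the $2n$ responsible records would have a product of singular values exceeding $\nu^{2n}$. But its columns are within $\omega$ of $Q^\top V$, which has dimension at most $n$. So its $n$ largest singular values are at most $2\sqrt{2n}$ and the others are at most $\omega\sqrt{2n}$. The product is then at most $(4n\omega)^n<\nu^{2n}$.

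Let $\rho=\nu/(3D)$. By Fact 14, after $O(nL)$ cuts the body has volume less than $\rho^{2n+1}\operatorname{vol}(Z')$, and we stop. For any $p\in Z'$, the set $(1-\rho)p+\rho Z'$ then contains a point where some $m_i$ is positive. Each $m_i$ varies by at most $3D$ over $Z'$, so $\max_im_i(p)\ge-\nu$. If some $m_i$ is identically zero, this conclusion holds at once and we stop early.

*The weights.* For each step that made a cut, put $\tilde m_i(\tau,z)=\alpha_i(\tau-\tau_i)+\langle\zeta_i,z-z_i\rangle$. Given $(\tau,z)\in Z$, let $w_j=\langle z,e_j\rangle$ along the final list, padded with zeros. Then $|\tilde m_i(\tau,z)-m_i(\tau,w)|\le2\nu$, so $\max_i\tilde m_i\ge-3\nu$ on $Z$.

By the minimax theorem, some convex combination $\sum_i\lambda_i\tilde m_i$ is at least $-3\nu$ on $Z$. Replacing the records by their exact values changes it by at most $3\omega$. This proves (i).

The weights and the points $x_i$ are functions of $a$, $b$ and the records, so they need no further storage. For (ii), query each $x_i$ again and add $\lambda_i\ell_{x_i}$ to a running sum. Round the coefficients to a grid fine enough that the total error on $\Lambda B$ is at most $\delta/4$. At the end, subtract a grid value within $\delta/4$ of $\delta/2$.

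*The new point.* For (iii), write $y=x+Qz$, where $x\in[a,b]$ and $z\in B_s$ are the weighted averages of the two parts of the queries. Let $a'$ be $x-rg/\|g\|$, rounded to within $\delta$. The bound on $\|a'\|$ is immediate.

Put $z^*=-Q^\top g^\circ/\|Q^\top g^\circ\|$. By convexity and (i),
$$\ell^\circ(y)\le\phi(y)\le\bar\phi\le\ell^\circ(x+Qz^*)+\delta.$$
Hence
$$\|z-z^*\|^2\le2-2\langle z,z^*\rangle\le2\delta/\|Q^\top g^\circ\|,$$
and (4) gives $\|PQ(z-z^*)\|\le0.02r$. Also $PQQ^\top g^\circ$ is within $r^2\|g^\circ\|/10$ of $r^2g^\circ$. Together with (4), this gives
$$\big\|PQz^*+rg^\circ/\|g^\circ\|\big\|\le0.18r.$$
Replacing $g^\circ$ by $g$ and rounding add less than $0.01r$. The three errors sum to less than $r/4$. ∎

### 5.2 From Slices to a Ball

**Lemma 12.** *Let $Q$ be a sketch of radius $r\in[d^{-1/2},1]$. One can find an affine function $\ell$ that lies below some aggregate on $\Lambda B$ and satisfies*
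$$\min_B\ell\ge\phi_{\rm best}-\epsilon/4.$$
*This takes $O(r^{-2})$ calls to Lemma 11 in general, and $O(r^{-2/3}L)$ calls if the oracle is convex. All segment endpoints lie in $(D-13)B$. The result and the additional workspace take $O(dL)$ bits.*

*Proof.* An *epoch* consists of $K$ steps. Start with $G_0=0$, and put
$$b_t=-G_t\big/\sqrt{\|G_t\|^2+K}\in B.$$
Step $t$ calls Lemma 11 on $[a_{t-1},b_{t-1}]$, where the points $a_t$ are specified below. We attach the subscript $t$ to the resulting objects. Note that $\bar\phi_t\ge\phi_{\rm best}$.

If $\|g_t\|\le\epsilon/16$, return $\ell_t$. This is correct, because on $B$ we have
$$\ell_t\ge\ell_t(b_{t-1})-\epsilon/8\ge\bar\phi_t-\epsilon/4.$$
Otherwise $r\|g_t\|\ge10^4\delta$. Set $w_t=\lceil1/\|g_t\|\rceil$ and $G_t=G_{t-1}+w_tg_t$, so that $1\le w_t\|g_t\|\le3$. The epoch produces
$$\bar\ell=\sum_tw_t\ell_t\Big/\sum_tw_t.$$
The weights are integers, so both sums can be maintained exactly in $O(dL)$ bits. By Lemma 11(ii), $\bar\ell$ lies below an aggregate on $\Lambda B$.

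By Lemma 11(i) and (4), every $x\in[a_{t-1},b_{t-1}]$ satisfies
$$\ell_t^\circ(x)\ge\bar\phi_t-\delta+0.94\,r\|g_t^\circ\|.\tag{5}$$
In particular, $\ell_t(b_{t-1})\ge\bar\phi_t+r\|g_t\|/2$.

The function $\psi(G)=\sqrt{\|G\|^2+K}$ has Hessian at most $I/\sqrt K$, and $\nabla\psi(G_t)=-b_t$. Therefore
$$\|G_K\|\le\psi(G_K)\le\sqrt K-\sum_tw_t\langle g_t,b_{t-1}\rangle+\tfrac92\sqrt K.$$
Expanding $\ell_t(u)=\ell_t(b_{t-1})+\langle g_t,u-b_{t-1}\rangle$, we obtain for all $u\in B$
$$\sum_tw_t\ell_t(u)\ge\sum_tw_t\bar\phi_t+Kr/2-6\sqrt K.\tag{6}$$

*General oracles.* Take $a_t=b_t$ and $K=\lceil144/r^2\rceil$. Then (6) gives $\bar\ell\ge\phi_{\rm best}$ on $B$ after one epoch.

*Convex oracles.* Take $K=\lceil(12/r)^{2/3}\rceil$ and run $E$ epochs. Let $a_t$ be the point from Lemma 11(iii). The first epoch starts with $a_0=y_0=0$ and $\bar\phi_0=\phi(0)$. Each later epoch inherits $a,y,\bar\phi$ from the previous one. Of these only $a$ is stored. Since $rK\le7$, we always have $\|a_t\|\le1+14E=D-13$.

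The error in $a_{t-1}$ is absorbed by the next step. Indeed, $g_t^\circ\in V$ and $\|P(a_{t-1}-y_{t-1})\|\le r/4$, so (5) gives
$$\bar\phi_{t-1}\ge\phi(y_{t-1})\ge\ell_t^\circ(y_{t-1})\ge\ell_t^\circ(a_{t-1})-\tfrac r4\|g_t^\circ\|\ge\bar\phi_t+\tfrac r2\|g_t\|.$$
Thus $\bar\phi_t$ decreases. If $\Delta=\bar\phi_0-\bar\phi_K$ is its drop during the epoch, then $\sum_t\|g_t\|\le2\Delta/r$. By Cauchy–Schwarz, $\sum_tw_t\ge K^2r/(2\Delta)$. Now (6) yields
$$\min_B\bar\ell\ge\bar\phi_K-\frac{12\Delta}{rK^{3/2}}\ge\bar\phi_K-\Delta.\tag{7}$$

Keep the epoch output with the largest minimum over $B$. Let $\mathrm{gap}_e$ be the value of $\bar\phi$ after epoch $e$, minus this largest minimum. Write $\Delta_e$ for the drop in epoch $e$. By (7), $\mathrm{gap}_e\le\Delta_e$. By definition, $\mathrm{gap}_e\le\mathrm{gap}_{e-1}-\Delta_e$. Adding these shows that $\mathrm{gap}_e\le\mathrm{gap}_{e-1}/2$.

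Finally, $\mathrm{gap}_1\le4$, since $\ell_t\ge\bar\phi_t-2\|g_t\|$ on $B$. Hence $\mathrm{gap}_E\le\epsilon/4$. ∎

### 5.3 Putting things together: Proof of Theorem 6 for $R=1$

Let $r=\sqrt{s/d}$, so that $\|Q\|\le3$ and all queries of Lemma 12 lie in $DB$. For optimization, let $u^*$ minimize $F$ over $B$, and put $\phi^*=F(u^*)$. For feasibility, let $u^*$ be the center of the promised ball, and put $\phi^*=-\epsilon$. In both cases every cut, and hence every aggregate, is at most $\phi^*$ at $u^*$.

*The algorithm.* We build halfspaces $H_1,H_2,\dots$, one per round. In round $j$, let $p_j$ be the point of least norm in $H_1\cap\dots\cap H_{j-1}$, with $p_1=0$. Stop if this intersection misses $B$. Otherwise query $p_j$, put $\eta_j=1-\|p_j\|^2$, and stop if $\eta_j\le\epsilon^2/4$. If the algorithm continues, set
$$\Gamma_j=\frac1{4D}\Big(\frac I{\eta_j}+\frac{p_jp_j^\top}{\eta_j^2}\Big)^{-1/2}.$$
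Then $\|\Gamma_j\|\le1/(4D)$ and $\|\Gamma_j^{-1}\|=4D/\eta_j$. For $\|w\|\le D$,
$$\|p_j+\Gamma_jw\|^2\le1-\eta_j+\eta_j/2+\eta_j/16<1.\tag{8}$$

In the coordinates $u=p_j+\Gamma_jw$ we again have a cut oracle, with subspace $\Gamma_jV$. It is convex if the original one is. Apply Lemma 12 to it with a fresh Gaussian sketch. By (8), all its queries are allowed. Store the resulting function $\ell$, and define
$$H_j=\{p_j+\Gamma_jw:\ \ell(w)\le\min_B\ell\}.$$
Run at most $\lceil32D^2\ln(4/\epsilon^2)\rceil+1=O(L^3)$ rounds.

*Correctness.* With probability at least $2/3$ all the sketches are valid, and we assume this. On other seeds the algorithm aborts if it would exceed its resource bounds or make a forbidden query.

We claim that $\phi_{\rm best}\le\phi^*+\epsilon/2$ at some point. Suppose not, and assume inductively that $u^*\in H_1\cap\dots\cap H_{j-1}$. Since $p_j$ is the projection of the origin onto this set,
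$$\|u^*-p_j\|^2\le\|u^*\|^2-\|p_j\|^2\le\eta_j.$$
Evaluating the cut at $p_j$ at the point $u^*$ gives $\phi(p_j)\le\phi^*+\sqrt{\eta_j}$. So $\eta_j>\epsilon^2/4$, and the algorithm continues.

The point $w^*=\Gamma_j^{-1}(u^*-p_j)$ has norm at most $8D/\epsilon\le\Lambda$. Hence $\ell(w^*)\le\phi^*<\min_B\ell$. This shows that $u^*\in H_j$. It also shows that $\ell$ is nonconstant, so $H_j$ misses the interior of $p_j+\Gamma_jB$.

Let $e=p_{j+1}-p_j$. Then $\langle p_j,e\rangle\ge0$, and
$$\frac{\|e\|^2}{\eta_j}+\frac{\langle p_j,e\rangle^2}{\eta_j^2}\ge\frac1{16D^2}.$$
One of the two terms is at least $1/(32D^2)$. In either case,
$$\eta_j-\eta_{j+1}=2\langle p_j,e\rangle+\|e\|^2\ge\frac{\eta_j}{32D^2}.$$
This forces $\eta_j\le\epsilon^2/4$ by the last round, a contradiction.

For feasibility, $\phi=0>\phi^*+\epsilon/2$, so the run must have been interrupted by a query in $\mathcal K$. For optimization, we keep the query with the least rounded value, rounding its coordinates toward zero. With $O(L)$ bits per number, this point lies in $B$ and is $\epsilon$-optimal.

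*Resources.* The stored affine functions take $O(dL^4)$ bits and determine every $p_j$ and $\Gamma_j$. The workspace is $O(nsL^2+dL)$ bits. Multiplying the numbers of rounds, slices and queries per slice gives $O(nr^{-2/3}L^5)$ queries for optimization and $O(nr^{-2}L^4)$ for feasibility. ∎

### 5.4 Larger Query Radius

For $R<2$ the preceding algorithm suffices. For $R\ge2$, run it with $r=\min\{1,R\sqrt{s/d}\}$. Then $\|Q\|\le3R$, and by (8) all queries have norm at most $1+3R/(4D)\le R$. The analysis is unchanged and gives the stated query bound. However, the best query may now lie outside $B$, so we must convert it into a valid output.

If the best query is some $p_j$, we output it. Otherwise, in the coordinates of its round $j$, it equals $x+Qz$ with $\|x\|\le D-13$ and $z\in B_s$. We keep $j$, a rounded copy of $x$, and its value rounded up to a number $\beta\le\phi^*+\epsilon/2+2\delta$.

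Let $f(w)=F(p_j+\Gamma_jw)$, and let $P$ now denote the projection onto $\Gamma_jV$. Then $f=f\circ P$. We maintain the following invariant:
$$\text{some }u\text{ with }f(u)\le\beta\text{ lies within distance }\Delta\text{ of }x.$$
By (4), it holds initially with $\Delta=2$, using the point $x+PQz$.

Put $S=\lceil10\ln(16/\epsilon)\rceil$ and $\epsilon_1=\epsilon/(16S)$. Repeat the following $S$ times. Rescale the sketch of round $j$ to radius $\Delta/2$, and apply Lemma 11 with $a=b=x$. Note that $W\subseteq\Lambda B$.

- Suppose $\min_W\ell\le\beta+\epsilon_1$. Then $f(y)\le\bar\phi\le\beta+2\epsilon_1$. The point $x+P(y-x)$ has the same value and is within $0.53\Delta$ of $x$. Increase $\beta$ by $2\epsilon_1$.
- Otherwise $\ell^\circ(x)-\|Q^\top g^\circ\|>\ell^\circ(u)+\epsilon_1$. By (4), $\langle g^\circ,x-u\rangle\ge0.47\Delta\|g^\circ\|+\epsilon_1$. A step of length $0.47\Delta$ in the direction $-g^\circ$ therefore brings $x$ within $0.89\Delta$ of $u$. Take this step along $-g$ instead, and round. Since $\|g^\circ\|\ge\epsilon_1/2$, this adds an error below $0.01\Delta$.

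In both cases the invariant holds with $\Delta$ replaced by $0.9\Delta$. The point $x$ moves by less than $10$ in total, so it stays in $DB$. At the end $\Delta\le\epsilon/8$, and $\beta$ has grown by at most $\epsilon/8$. By (8), $p_j+\Gamma_jx$ lies in $B$, and its value is at most $\beta+\Delta\le\phi^*+\epsilon$. This step adds $O(nL^2)$ queries and completes the proof of Theorem 6. ∎

## A Helper Lemmas

**Fact 13** ([DS01]). *Let $k\le l$ and $t\ge0$. With probability at least $1-2e^{-t^2/2}$, all $k$ singular values of a $k\times l$ standard Gaussian matrix lie in $[\sqrt l-\sqrt k-t,\ \sqrt l+\sqrt k+t]$.*

**Fact 14** ([Grü60]). *A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.*

**Lemma 15.** *Let $W\subseteq\mathbb R^h$ be a subspace of dimension at most $h/2$, and let $c$ be a uniform unit vector. Then $\Pr[\operatorname{dist}(c,W)<1/2]\le e^{-h/14}$.*

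*Proof.* Write $c=g/\|g\|$ with $g$ standard Gaussian. Let $X$ and $Y$ be the squared norms of its projections onto $W$ and $W^\perp$. The event in question is $X>3Y$. With $k=\dim W$, Markov's inequality bounds its probability by
$$\mathbb E\,e^{(X-3Y)/6}=(3/2)^{k/2}\,2^{-(h-k)/2}\le(3/4)^{h/4}\le e^{-h/14}.\qquad∎$$
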